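# Multi-stage minimization of estimators of cross-entropy and mean square from a distant starting point

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling often tunes its parameter in stages, each minimizing an estimator built from samples drawn under the previous parameter. Badowski ranked three such estimators by their behaviour near the optimum. When a zero-variance parameter exists, his new mean square estimator is the best, and the well-known mean square estimator beats the cross-entropy one by a factor of four. We ask how many samples each method needs to get near the optimum in the first place, and find a different ranking.

We consider Gaussian shifts in dimension $l$, a starting point at distance $r$ from the optimum, and perturbed log-concave integrands whose means may be arbitrarily small. For the well-known mean square estimator $O(r+l\ln(2+r))$ samples suffice, with no step sizes, tempering, or projections. For $2\le r\le l$ this is optimal among all methods, up to the logarithm. For every integrand in the class, the cross-entropy estimator needs $\exp(c\min\{r^2,\sqrt l\})$ samples, and $\exp(c\sqrt l\ln l)$ samples when $r\ge l^{1/3}$. The order of the last exponent is sharp. For the new estimator the results can diverge geometrically, even with factorially growing sample sizes.

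## 1 Introduction

Let $Z$ be a positive function on $\mathbb R^l$, and let $\alpha$ be its mean under the standard normal distribution. Importance sampling (IS) estimates $\alpha$ by drawing from a normal distribution with a shifted mean $b$ and reweighting. A good shift can be sought by multi-stage minimization (MSM): one samples under the current shift, minimizes an estimator of some criterion, and uses the minimum point as the next shift. Rubinstein proposed this for the mean square of the IS estimator [16]. With cross-entropy as the criterion it is the basic form of the cross-entropy method [18].

The two criteria have mostly been compared at or near their minimum points. Chan, Glynn, and Kroese [7] found that in several rare-event problems they prescribe the same parameters. Jourdain and Lelong [13] proved consistency and asymptotic normality for a single stage of mean square minimization. Badowski [1] proved such properties for MSM, using growing sample sizes and projections onto bounded sets, and introduced a new estimator of the mean square. When a zero-variance parameter exists, the new estimator finds it exactly, and the asymptotic covariance for cross-entropy is four times that for the well-known mean square estimator.

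These results describe stages in which the estimator is already accurate. At distance $r$ from the optimum, accuracy takes a number of samples exponential in $r^2$ [9]. With fewer samples the weights degenerate, which is a known difficulty in high dimension [4, 8, 17]. Beh, Shadmi, and Simatos [3] showed that polynomially many samples suffice for cross-entropy schemes if the estimated probability is bounded away from zero. Beh, Morio, and Simatos [2] make the same assumption and describe the case of vanishing probabilities as essentially unknown. The finite-sample analysis of a related weighted-mean iteration in [10] also proceeds by bounding the error of each weighted average.

We study MSM when the early stages are far too small to estimate anything, and count the samples needed to reach a nearly optimal shift. We assume that $\ln Z$ is a concave function with bounded Laplacian plus a perturbation which is Lipschitz up to a bounded term. This keeps the optimal relative variance bounded, but restricts neither $l$, nor $r$, nor $\alpha$.

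Our main result, Theorem 8, is that MSM of the well-known mean square estimator comes within a factor $1+\varepsilon$ of the least mean square using $O(r+l\ln(2+r)+l/\varepsilon)$ samples. Its early stages may use far fewer than $l$ samples. The proof rests on a deterministic inequality, valid for every sample, which reflects the fact that a stage is an implicit step. To our knowledge, no polynomial bound in $l$ and $r$ was known for this method.

A cross-entropy stage is the corresponding explicit step. Far from the optimum it moves to an average of very few samples, and the noise orthogonal to the useful direction outweighs the progress. The same effect stalls evolution strategies with a fixed mutation strength [5]. Theorem 13 turns it into a superpolynomial lower bound for all adaptive choices of the sample sizes, and Theorem 15 shows that the bound is sharp. Thus the factor of four becomes a gap between nearly linear and superpolynomial cost, even when a zero-variance parameter exists.

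Finally, a stage for the new estimator is, up to a controlled error, a step of an undamped fixed-point iteration (Theorem 16). That iteration can be unstable, so the projections in [1] cannot be omitted for this estimator (Theorem 17).

## 2 The minimized estimators

For $b\in\mathbb R^l$ let $\mathbb Q(b)=\mathcal N(b,I_l)$ and $L(b)(x)=\exp(|b|^2/2-b\cdot x)$. Under $\mathbb Q(b)$ the IS estimator $ZL(b)$ has mean $\alpha=\mathbb E_{\mathbb Q(0)}Z$ and mean square
$$\operatorname{msq}(b)=\mathbb E_{\mathbb Q(b)}(ZL(b))^2 .$$

We write $\langle a_i\rangle=\frac1n\sum_{i=1}^na_i$. Let $X_1,\dots,X_n$ be independent with distribution $\mathbb Q(b')$, and let a subscript $i$ denote evaluation at $X_i$. The cross-entropy estimator and the well-known and new mean square estimators of [1] are
$$\widehat{\operatorname{ce}}_n(b',b)=\langle Z_iL_i(b')\ln L_i(b)\rangle,\qquad \widehat{\operatorname{msq}}_n(b',b)=\langle Z_i^2L_i(b')L_i(b)\rangle,$$
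$$\widehat{\operatorname{msq2}}_n(b',b)=\widehat{\operatorname{msq}}_n(b',b)\,\langle L_i(b')/L_i(b)\rangle .$$

A *stage* of size $n$ started at $b'$ draws a fresh sample and returns the minimum point in $b\in\mathbb R^l$ of the chosen estimator. In MSM the $i$th stage has size $n_i$, starts at $b_{i-1}$, and returns $b_i$. The point $b_0$ is deterministic. We assume the following condition throughout.

**Condition 1.** For some $K\ge1$ we have $\ln Z=\varphi+\psi$, where $\varphi$ is concave and twice continuously differentiable with $-\Delta\varphi\le K$, and $\psi$ is a Borel function such that $|\psi(x)-\psi(y)|\le K(1+|x-y|)$ for all $x,y$.

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $K$ and may change from line to line.

**Remark 2.** The condition holds in the following cases.

1. $Z(x)=\exp(\theta\cdot x)$, with $K=1$. Here $\theta$ is a zero-variance parameter and $\operatorname{msq}(b)=\alpha^2\exp(|b-\theta|^2)$.
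2. $Z(x)=\prod_j\Phi(v_j\cdot x-\gamma_j)$, where $\Phi$ is the standard normal distribution function. Since $-1<(\ln\Phi)''<0$, we can take $K=\max\{1,\sum_j|v_j|^2\}$. Here $\alpha$ is a Gaussian orthant probability, and $K$ does not depend on the thresholds $\gamma_j$.
3. $Z(x)=\exp(-h\sum_{j=1}^lV(\sqrt h(x_1+\dots+x_j)))$ with $h=T/l$ and $0\le V''\le a$. This is a discretized Feynman–Kac functional, and $K=\max\{1,aT^2\}$ works for every $l$.

## 3 Some properties of the weights and of the mean square

Let $m$ be the minimum point of $|b|^2/2-\varphi(b)$. For $\psi=0$ this is the shift proposed in [11]. Put
$$F(b)=\tfrac12|b|^2-\varphi(b)-\tfrac12|m|^2+\varphi(m),\qquad R(b)=\sqrt{2F(b)},\qquad d(b)=\nabla\varphi(b)-b .$$
Since $d=-\nabla F$ and $I_l\preceq\nabla^2F\preceq(1+K)I_l$, we have
$$|b-m|\le R(b)\le|d(b)|\le\sqrt{1+K}\,R(b)\le(1+K)|b-m|. \tag{3.1}$$

Fix $b$, write $d=d(b)$, and let $\xi\sim\mathcal N(0,I_l)$. Define
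$$f(x)=\varphi(b)+\nabla\varphi(b)\cdot x-\varphi(b+x),\qquad \tilde\psi(x)=\psi(b+x)-\mathbb E\psi(b+\xi),$$
$$W(x)=d\cdot x-f(x)+\tilde\psi(x).$$
The function $f$ is convex and nonnegative. For $\beta_b=\varphi(b)+\mathbb E\psi(b+\xi)-|b|^2/2$ we have
$$(ZL(b))(b+x)=e^{\beta_b+W(x)},\qquad \frac{L(b+s)}{L(b)}(b+x)=e^{|s|^2/2-s\cdot x}. \tag{3.2}$$

**Lemma 3.** We have $|\nabla f|^2\le2Kf$ and $\mathbb Ef(\xi)\le K/2$. For $y\ge0$ and $\lambda\in\mathbb R$,
$$\mathbb P\big(f(\xi)>K(1+y)^2/2\big)\le e^{-y^2/2},\qquad \mathbb Ee^{\lambda\tilde\psi(\xi)}\le e^{2\lambda^2K^2}.$$

*Proof.* Since $\nabla^2f\preceq KI_l$, we have $0\le f(x-\nabla f(x)/K)\le f(x)-|\nabla f(x)|^2/(2K)$. Itô's formula, $f(0)=0$, and $\Delta f\le K$ give $\mathbb Ef(\xi)\le K/2$. Thus $\sqrt f$ has both Lipschitz constant and mean at most $\sqrt{K/2}$. The tail bound follows from Gaussian concentration [6, Theorem 5.6].

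The function $\psi_1(x)=\inf_z(\psi(z)+K|x-z|)$ is $K$-Lipschitz, and $0\le\psi-\psi_1\le K$. After centring, the moment-generating functions of $\psi_1(b+\xi)$ and $(\psi-\psi_1)(b+\xi)$ are at most $e^{\lambda^2K^2/2}$ and $e^{\lambda^2K^2/8}$ [6, Theorem 5.5 and Lemma 2.2]. The Cauchy–Schwarz inequality gives the last claim. ∎

**Lemma 4.** The function $\operatorname{msq}$ has a unique minimum point $b^*$, and
$$\operatorname{msq}(b)\ge c\alpha^2e^{|b-m|^2/2},\qquad \alpha^2\le\operatorname{msq}(b^*)\le C\alpha^2,\qquad|b^*-m|\le C .$$
If $|b-b^*|\le1$, then $\operatorname{msq}(b)\le(1+C|b-b^*|^2)\operatorname{msq}(b^*)$. If $Z\le1$, then $|b^*|^2\le C(1+\ln(1/\alpha))$.

*Proof.* By (3.2),
$$\operatorname{msq}(b+s)=e^{2\beta_b}\,\mathbb E\exp\big(2W(\xi)-s\cdot\xi+|s|^2/2\big). \tag{3.3}$$
By Lemma 3 this is finite and smooth in $s$. Its logarithm is strongly convex, so $b^*$ exists and is unique.

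Take $b=m$, so that $d=0$. Then $\mathbb EW\ge-K/2$, and $\mathbb Ee^{\lambda W}\le e^{2\lambda^2K^2}$ for $\lambda\ge0$. Hence $\alpha=e^{\beta_m}\mathbb Ee^W$ lies between $ce^{\beta_m}$ and $Ce^{\beta_m}$, and $\operatorname{msq}(m)\le C\alpha^2$. Jensen's inequality in (3.3) gives the first displayed claim, and the other two follow.

Differentiating (3.3) twice and using the Cauchy–Schwarz inequality, we get $\nabla^2\operatorname{msq}\preceq C\alpha^2I_l$ within distance one of $b^*$. Taylor's formula gives the local bound. If $Z\le1$, then $\mathbb E\ln Z(m+\xi)\le0$ gives $\beta_m\le(K-|m|^2)/2$, which implies the last claim. ∎

For a stage started at $b$ we denote the result by $b^+$. We write $X_i=b+\xi_i$ and $W_i=W(\xi_i)$, and define $f_i$ and $\tilde\psi_i$ likewise. Let $v=d/|d|$, or any unit vector if $d=0$, and let $g_i=v\cdot\xi_i$. For a probability vector $q\in\mathbb R^n$ let $\xi_q=\sum_iq_i\xi_i$.

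## 4 Minimization of the well-known mean square estimators

### 4.1 Helper inequalities for a single stage

By (3.2), $\widehat{\operatorname{msq}}_n(b,b+s)=\exp(2\beta_b+G(s))$, where
$$G(s)=\tfrac12|s|^2+\ln\langle e^{2W_i-s\cdot\xi_i}\rangle .$$
We have $\nabla^2G\succeq I_l$. This form of the problem is used in [13] for Newton's method.

For a probability vector $q$ let $H(q)=\sum_iq_i\ln(nq_i)$. The Gibbs variational principle states that
$$\ln\langle e^{a_i}\rangle\ge\sum_iq_ia_i-H(q), \tag{4.1}$$
with equality when $q_i\propto e^{a_i}$. The next lemma compares the result of a stage with an arbitrary reweighting of its sample.

**Lemma 5.** For every sample and every probability vector $q$,
$$R(b^+)^2\le R(b)^2-2\sum_iq_iW_i+H(q)+\ln\big\langle\exp(\xi_i\cdot\xi_q+2\tilde\psi_i)\big\rangle .$$

*Proof.* Let $s=b^+-b$, and let $p$ be the probability vector with $p_i\propto\exp(2W_i-s\cdot\xi_i)$. The equation $\nabla G(s)=0$ reads $s=\xi_p$. By the convexity of $f$,
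$$R(b^+)^2-R(b)^2=|s|^2-2d\cdot s+2f(s)\le|s|^2-2\sum_ip_iW_i+2\sum_ip_i\tilde\psi_i .$$
Apply (4.1) to $a_i=2W_i-s\cdot\xi_i$. Since equality holds for $p$,
$$2\sum_ip_iW_i-|s|^2-H(p)\ge2\sum_iq_iW_i-s\cdot\xi_q-H(q).$$
Combining the two displays, we obtain
$$R(b^+)^2-R(b)^2\le-2\sum_iq_iW_i+H(q)+\Big[\sum_ip_i(\xi_i\cdot\xi_q+2\tilde\psi_i)-H(p)\Big].$$
One more application of (4.1) bounds the bracket. ∎

**Remark 6.** Let $Z(x)=e^{\theta\cdot x}$ and $\Lambda(u)=\ln\langle e^{u\cdot\xi_i}\rangle$. A cross-entropy stage satisfies $b^+-b=\nabla\Lambda(\theta-b)$, whereas a mean square stage satisfies $b^+-b=\nabla\Lambda(2\theta-b-b^+)$. With $\Lambda$ replaced by its limit $|u|^2/2$, both give $b^+=\theta$. For finite $n$ they differ as the explicit Euler method differs from the implicit midpoint rule, and Lemma 5 plays the role of the unconditional stability of the latter.

**Lemma 7.** There are $\rho_*\ge1$ and $\lambda_*\in(0,1)$, depending only on $K$, such that for $n\ge2$ and $\rho\ge\max\{R(b),\ \rho_*+30l/n\}$,
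$$\mathbb E\exp\big(\lambda_*(R(b^+)-\rho+\tfrac14)\big)\le1-\lambda_*/16 .$$

*Proof.* We use the norm $\|Y\|_*=\inf\{a>0:\mathbb Ee^{|Y|/a}\le2\}$. Let $\nu=\lfloor n/2\rfloor\ge n/3$. From each pair $\{2j-1,2j\}$, $j\le\nu$, select the index with the larger $g_i$. Let $q$ be uniform on the selected indices, so that $H(q)\le\ln3$.

Write $\xi_i=g_iv+\xi_i'$ and $\xi_q=\bar gv+\zeta$. The variable $\bar g$ is a $1$-Lipschitz function of $(g_i)$ with mean $1/\sqrt\pi>1/2$. The vectors $\xi_i'$ are independent of $(g_i)$, so $\nu|\zeta|^2$ has the $\chi^2_{l-1}$ distribution. Given $(g_i)$ and $\zeta$, each $\xi_i'$ is Gaussian with mean $\zeta$ or $0$ and covariance at most $I_l$. Together with Lemma 3, this shows that the variables
$$A_1=\langle e^{g_i^2/4}\rangle,\qquad A_2=\big\langle e^{3\xi_i'\cdot\zeta-\frac{15}2|\zeta|^2}\big\rangle,\qquad A_3=\langle e^{6\tilde\psi_i}\rangle$$
have means at most $C$.

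Hölder's inequality and $3g_i\bar g\le g_i^2/4+9\bar g^2$ give
$$\ln\big\langle\exp(\xi_i\cdot\xi_q+2\tilde\psi_i)\big\rangle\le3\bar g^2+\tfrac52|\zeta|^2+\tfrac13\sum_{j=1}^3\ln A_j .$$
Since $q_i\le3/n$, Lemma 5 yields
$$R(b^+)^2\le R(b)^2-2|d|\bar g+\tfrac52|\zeta|^2+S, \tag{4.2}$$
where
$$S=\ln3+3\bar g^2+6\langle f_i+|\tilde\psi_i|\rangle+\tfrac13\sum_{j=1}^3(\ln A_j)_+ .$$
By Lemma 3 and Markov's inequality for the $A_j$, we have $\|S\|_*\le C$. Choose $\rho_*\ge1$, depending only on $K$, such that $\mathbb ES\le\rho_*/4$.

We have $R(b^+)-\rho\le(R(b^+)^2-\rho^2)/(2\rho)$. From $\rho\ge\max\{1,R(b)\}$ and (3.1),
$$\frac{\rho^2-R(b)^2}{2\rho}+\frac{|d|\,\mathbb E\bar g}{\rho}\ge\frac{\rho-R(b)}{2\rho}+\frac{R(b)}{2\rho}=\frac12 .$$
Hence (4.2) implies
$$R(b^+)-\rho+\tfrac14\le Y:=-\frac14-\frac{|d|}{\rho}(\bar g-\mathbb E\bar g)+\frac{\frac52|\zeta|^2+S}{2\rho}.$$
The last numerator has mean at most $\frac{15l}{2n}+\frac{\rho_*}4\le\frac\rho4$, so $\mathbb EY\le-1/8$. Also $|d|/\rho\le\sqrt{1+K}$ and $\||\zeta|^2\|_*\le Cl/n\le C\rho$, so $\|Y\|_*\le C$. Therefore $\mathbb Ee^{\lambda Y}\le1-\lambda/8+C\lambda^2$ for $0<\lambda\le c$, and a small $\lambda_*$ has the required property. ∎

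### 4.2 Convergence from an arbitrary starting point

By Lemma 7, of the order of $1+l/\rho$ samples suffice for progress at distance $\rho$. This suggests stage sizes inversely proportional to the number of remaining stages. The exponential drift argument below follows the method of Hajek [12].

**Theorem 8.** Consider MSM of $\widehat{\operatorname{msq}}$. Let $|b_0-b^*|\le r$, let $k\ge4\sqrt{1+K}\,r$ be a positive integer, and let the deterministic stage sizes satisfy
$$n_i\ge\max\Big\{2,\ \frac{120\,l}{k+1-i}\Big\},\qquad i=1,\dots,k. \tag{4.3}$$
Then
$$\mathbb P(|b_k-b^*|>x)\le Ce^{-cx},\qquad x\ge0. \tag{4.4}$$
Furthermore, for each $\eta\in(0,1)$ there is $C'$, depending only on $K$ and $\eta$, such that for $\varepsilon\in(0,1]$ and $n_{k+1}\ge C'l/\varepsilon$,
$$\mathbb P\big(\operatorname{msq}(b_{k+1})\le(1+\varepsilon)\operatorname{msq}(b^*)\big)\ge1-\eta .$$
For the smallest admissible $k$ and $n_i$, the total number of samples is $O(r+l\ln(2+r)+l/\varepsilon)$, with a constant depending only on $K$ and $\eta$.

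*Proof.* Let $\rho_i=\bar\rho+(k-i)/4$. By (3.1) and Lemma 4 we can choose $\bar\rho\ge\rho_*$, depending only on $K$, such that $R(b_0)\le\rho_0$. Let $D_i=(R(b_i)-\rho_i)_+$, so that $D_0=0$.

By (4.3), Lemma 7 applies conditionally to the $i$th stage with $\rho=\rho_{i-1}+D_{i-1}$. For this $\rho$ we have $R(b_i)-\rho_i=D_{i-1}+(R(b_i)-\rho+\frac14)$. Thus
$$\mathbb Ee^{\lambda_*D_i}\le1+(1-\lambda_*/16)\,\mathbb Ee^{\lambda_*D_{i-1}},$$
and $\mathbb Ee^{\lambda_*D_k}\le16/\lambda_*$ by induction. Since $|b_k-b^*|\le D_k+C$, this proves (4.4).

In the rest of the proof the constants $C''$ depend on $K$ and $\eta$. By (4.4), $|b_k-b^*|\le C''$ with probability at least $1-\eta/2$. Condition on such a value $b=b_k$, and let $n=n_{k+1}$, $s^*=b^*-b$, and $w_i=\exp(2W_i-s^*\cdot\xi_i)$. Then
$$\nabla G(s^*)=\frac{\langle w_i(s^*-\xi_i)\rangle}{\langle w_i\rangle}.$$
By (3.3), the terms of the numerator have mean zero. Since $|d|,|s^*|\le C''$, Lemma 3 gives $\mathbb Ew_i^4\le C''$ and $\mathbb E|\ln w_i|\le C''$. So the numerator has second moment at most $C''l/n$, while the denominator is at least $\exp(-\langle|\ln w_i|\rangle)$.

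By $\nabla^2G\succeq I_l$ and Markov's inequality, with conditional probability at least $1-\eta/2$,
$$|b_{k+1}-b^*|^2\le|\nabla G(s^*)|^2\le C''l/n .$$
The local bound in Lemma 4 now gives the second claim. The smallest sizes in (4.3) sum to at most $2k+120l(1+\ln k)$, which gives the last one. ∎

**Remark 9.** The constant size $n_i=120l$ satisfies (4.3) for every $k$ and requires no knowledge of $r$ or $K$.

The minimization need not be exact. Stopping when $|\nabla G|\le1/(16\sqrt{1+K})$ changes $R(b^+)$ by at most $1/16$, since $R$ is $\sqrt{1+K}$-Lipschitz. The drift in Lemma 7 then remains negative. In the last stage a tolerance $c\sqrt\varepsilon$ suffices.

If $Z\le1$ and $b_0=0$, then by Lemma 4 we can take $r=C\sqrt{1+\ln(1/\alpha)}$. By Chebyshev's inequality, MSM followed by IS estimates $\alpha$ with relative error $\delta$, at any fixed confidence level, using $O(r+l\ln(2+r)+\delta^{-2})$ samples.

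**Remark 10.** No method which only evaluates $Z$ can succeed with $j\le l/2$ evaluations. Let $Z(x)=e^{\theta\cdot x}$, with $\theta$ uniform on the sphere of radius $r$. The evaluations reveal at most the projection of $\theta$ onto an adaptively chosen subspace of dimension $j$. By rotation invariance, the remaining component $\theta'$ is conditionally symmetric, and $|\theta'|^2/r^2$ has the $\mathrm{Beta}(\frac{l-j}2,\frac j2)$ distribution.

So with probability at least $1/4$, the output $b$ satisfies $|b-\theta|^2\ge r^2/2$, that is, $\operatorname{msq}(b)\ge e^{r^2/2}\operatorname{msq}(b^*)$. For $2\le r\le l$ and fixed $\varepsilon$, Theorem 8 is therefore optimal up to the factor $\ln(2+r)$.

## 5 Minimization of the cross-entropy estimators

A cross-entropy stage returns the weighted mean of its sample. In this section
$$b^+=b+\xi_p,\qquad p_i=e^{W_i}\Big/\sum_je^{W_j},$$
and $|p|$ is the Euclidean norm of $p$.

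### 5.1 Helper results on degenerate weights

**Lemma 11.** Let $\Gamma=14(4K+2)$, $B\ge1$, $n\le e^B$, $e^{-B}\le\delta\le1/8$, and $|d|\ge\Gamma\sqrt B/\delta$. Then for each positive integer $M$,
$$\mathbb P\Big(|p|<\frac1{3\sqrt M}\Big)\le2(4\delta)^M+e^{-2B}.$$

*Proof.* Let $y=\sqrt{12B}$, $h=\delta/(4y)$, and $\Omega=\{x:f(x)\le K(1+y)^2/2,\ v\cdot x\le y\}$. By Lemma 3,
$$\mathbb P(\xi\notin\Omega)\le2e^{-6B}\le\tfrac\delta2e^{-3B}.$$
For $x\in\Omega$ we have $|\nabla f(x)|\le K(1+y)$, so
$$W(x+hv)-W(x)\ge h|d|-hK(1+y)-\tfrac12Kh^2-K(1+h)\ge\Gamma/14-4K=2 .$$
For such $x$, the ratio of the standard normal densities at $x+hv$ and at $x$ is at least $e^{-hy-h^2/2}\ge1-\delta/2$. Let $T(w)=\mathbb P(W(\xi)>w)$. Translating $\Omega\cap\{W>w\}$ by $hv$, we obtain
$$T(w+2)\ge(1-\delta)T(w)\quad\text{whenever }T(w)\ge e^{-3B}.$$
Let $T^{-1}(u)=\inf\{w:T(w)\le u\}$. Since $w<T^{-1}(u)$ is equivalent to $T(w)>u$, it follows that
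$$T^{-1}((1-\delta)u)\ge T^{-1}(u)+2,\qquad e^{-3B}\le u<1. \tag{5.1}$$

We may assume that $n>M$, as $|p|\ge1/\sqrt n$. The decreasing rearrangement of $(W_i)$ can be realized as $W_{(j)}=T^{-1}(U_{(j)})$, where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics. We have $\mathbb P(U_{(1)}<e^{-3B})\le e^{-2B}$.

Given $U_{(2j)}$, the smaller points are independent and uniform on $(0,U_{(2j)})$. Hence
$$\mathbb P\big(U_{(j)}>(1-\delta)U_{(2j)}\big)\le\binom{2j-1}{j}\delta^j\le(4\delta)^j .$$
The sum of these bounds over $j=M,2M,4M,\dots$ is at most $2(4\delta)^M$.

Outside all these events, (5.1) gives $W_{(2^iM)}\le W_{(M)}-2i$ whenever $2^iM\le n$. Then
$$\sum_{j>M}e^{W_{(j)}}\le Me^{W_{(M)}}\sum_{i\ge0}(2e^{-2})^i\le2\sum_{j\le M}e^{W_{(j)}} .$$
So the $M$ largest weights sum to at least $1/3$, and $|p|\ge1/(3\sqrt M)$. ∎

The weights depend on the sample, so we need a lower bound on $|\xi_p|$ which is uniform in $p$. The following is the case of identity covariance in Theorem 1 of Raskutti, Wainwright, and Yu [15].

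**Theorem 12.** There are absolute constants $c_0,C_0>0$ such that for independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,I_l)$, with probability at least $1-C_0e^{-c_0l}$,
$$\Big|\sum_iu_i\xi_i\Big|\ge\frac{\sqrt l}4|u|-9\sqrt{\ln n}\,\sum_i|u_i|\qquad\text{for all }u\in\mathbb R^n .$$

### 5.2 A lower bound on the number of samples

We now allow each stage size to depend on $Z$ and on all earlier samples. We also allow *restarts*: on the basis of the same information, any stage may be started at $b_0$ instead of the previous result.

**Theorem 13.** There are $c_*,C_*>0$, depending only on $K$, with the following property. Let $r=|b_0-b^*|$, $z=l^{-1/4}\min\{r,\sqrt l\}$, and
$$B=c_*\min\big\{r^2,\ \sqrt l\,\ln(2+z)\big\}.$$
Suppose that $B\ge C_*$. Then in every MSM of $\widehat{\operatorname{ce}}$ with stage sizes at most $e^B$, with probability at least $1-C_*e^{-B}$,
$$\operatorname{msq}(b_i)\ge e^B\operatorname{msq}(b^*)\qquad\text{for all }i\le e^B .$$
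Here $B\ge c\min\{r^2,\sqrt l\}$, and $B\ge c\sqrt l\ln l$ if $r\ge l^{1/3}$.

*Proof.* Let $\kappa=\sqrt{6B}$, and call $\ell(b)=\lfloor|b-m|/\kappa\rfloor$ the level of $b$. We show that within a range of levels a stage almost always moves outwards, and then bound the probability of crossing this range.

*Choice of the range.* Let $c_1=10^{-5}$, $j_0=\lceil256\Gamma^2\rceil$, and $J=\lfloor j_0\sqrt{2+z}\rfloor$. For $c_*$ small and then $C_*$ large,
$$J\le\ell(b_0),\qquad JB\le\min\{c_1,c_0/2\}\,l,\qquad J\le e^B. \tag{5.2}$$
Indeed, $z\le l^{1/4}$ gives $JB\le6c_*j_0l$. If $z\le1$, then $J\le2j_0$ and $J\kappa\le2j_0\sqrt{6c_*}\,r$. If $z>1$, then $J\le2j_0l^{1/8}$, $B\ge c_*\sqrt l$, and
$$J\kappa\le j_0\sqrt{6c_*}\,l^{1/4}(2+z)\le3j_0\sqrt{6c_*}\,r .$$
In both cases $J\le e^B$ and $J\kappa\le r/2$. Finally, $r/2\le|b_0-m|$ by Lemma 4, since $r^2\ge C_*/c_*$.

*A single stage.* Let $x=|b-m|>0$ and $v'=(b-m)/x$. With probability at least $1-e^{-2B}$ we have $v'\cdot\xi_i\ge-\kappa$ for all $i$. On this event
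$$|b^+-m|\ge x-\kappa,\qquad|b^+-m|^2\ge x^2-2x\kappa+|\xi_p|^2. \tag{5.3}$$
In particular,
$$\mathbb P\big(\ell(b^+)<\ell(b)-1\big)\le e^{-2B}. \tag{5.4}$$

Suppose that $j=\ell(b)\in[j_0,J]$. Put $M_j=\lfloor c_1l/(jB)\rfloor\ge1$ and $\pi_j=2(4\Gamma/j)^{M_j}$. By (3.1) and (5.2), Lemma 11 applies with $\delta=\Gamma/j$. Together with Theorem 12 it shows that, with probability at least $1-\pi_j-Ce^{-2B}$,
$$|\xi_p|\ge\frac1{12}\sqrt{l/M_j}-9\sqrt B\ge8\sqrt{jB}.$$
Since $64jB\ge(4j+5)\kappa^2\ge4x\kappa+\kappa^2$, (5.3) then gives $|b^+-m|\ge x+\kappa$. Thus
$$\mathbb P\big(\ell(b^+)\le j\big)\le\pi_j+Ce^{-2B}. \tag{5.5}$$

*Crossing the range.* Define
$$V_j=1\quad(j\ge J),\qquad V_{j-1}=\frac{V_j}{2\pi_j}\quad(j_0\le j\le J),\qquad V_j=V_{j_0-1}\quad(j<j_0).$$
For $j\ge j_0$ we have $4\Gamma/j\le1/(4\sqrt j)$, so $2\pi_j\le j^{-M_j/2}\le1/2$. Hence $V$ is nonincreasing and, for $c_*$ small,
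$$\ln V_{j_0-1}\ge\frac{c_1l}{4B}\sum_{j=j_0}^J\frac{\ln j}j\ge\frac{c_1l}{32B}\ln^2(2+z)\ge2B .$$

Let $\tilde V(b)=\min\{V_{\ell(b)},e^{2B}\}$. For $j=\ell(b)\in[j_0,J]$, (5.4) and (5.5) give
$$\mathbb E\tilde V(b^+)\le V_{j+1}+\pi_jV_{j-1}+C\le V_j+C,$$
because $\pi_jV_{j-1}=V_j/2$ and $V_{j+1}\le\max\{V_j/2,1\}$. For $\ell(b)>J$, (5.4) gives $\mathbb E\tilde V(b^+)\le2$. Since $\tilde V\le e^{2B}$, with equality below level $j_0$, we have $\mathbb E\tilde V(b^+)\le\tilde V(b)+C$ for all $b$.

A restart resets $\tilde V$ to its least value $\tilde V(b_0)=1$. So $\tilde V(b_i)-Ci$ is a supermartingale. By optional stopping, a level below $j_0$ is reached within $e^B$ stages with probability at most $(1+Ce^B)e^{-2B}$. Otherwise $|b_i-m|^2\ge6B$ for all $i\le e^B$, and Lemma 4 gives
$$\operatorname{msq}(b_i)\ge ce^{3B}\operatorname{msq}(b^*)\ge e^B\operatorname{msq}(b^*). \qquad ∎$$

**Remark 14.** Smoothing the update to $b^+=b+\lambda\xi_p$, with a fixed $\lambda\in(0,1]$, does not help. The proof applies with $c_1$ replaced by $\lambda^2c_1$, and the constants then depend also on $\lambda$.

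### 5.3 Sharpness of the lower bound

**Theorem 15.** Let $Z(x)=e^{\theta\cdot x}$, $l\ge2$, and $r=|b_0-\theta|\le\sqrt l$.

1. A single cross-entropy stage of size $n\ge32e^{r^2}(l+r^2)$ gives $|b_1-\theta|\le1$ with probability at least $3/4$.
2. There is an MSM as in Section 5.2, using at most $\exp(C\sqrt l\ln l)$ samples, in which $|b_i-\theta|\le1$ for some $i$ with probability at least $1/2$.

Thus the order of $B$ in Theorem 13 cannot be improved for $\sqrt{\ln l}\le r\le l^{1/4}$ or for $l^{1/3}\le r\le\sqrt l$.

*Proof.* Here $d=\theta-b$ and $W_i=d\cdot\xi_i$. Write $x=|d|$ and $w_i=e^{W_i-x^2/2}$. Then $b^+-\theta=\langle w_i(\xi_i-d)\rangle/\langle w_i\rangle$. The numerator has mean zero and second moment $e^{x^2}(l+x^2)/n$. The denominator has mean one and variance at most $e^{x^2}/n$. Chebyshev's inequality gives the first claim.

For the second claim we may assume that $l$ is large. Let $a=l^{1/4}\sqrt{\ln l}$, $\tau=1-\Phi(a)$, and $n=\lceil1/\tau\rceil$, so that $\ln n\le a^2$. Consider a stage of size $n$ with $4a\le x\le\sqrt l$, and let $M=\lceil13l/(xa)\rceil$.

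Let $E$ be the event that exactly $M$ of the $g_i$ lie in $(a,a+1/x]$ and the others are at most $a$. This interval has normal probability at least $\tau(1-e^{-a/x})\ge\tau a/(2x)$. Therefore
$$\mathbb P(E)\ge\Big(\frac nM\Big)^M\Big(\frac{\tau a}{2x}\Big)^M(1-\tau)^n\ge e^{-2}l^{-2M}.$$
On $E$ we have $|p|^2\le\max_ip_i\le e/M$. Also, by the equality case of (4.1),
$$x\ge\sum_ip_ig_i\ge\max_ig_i-\frac{\ln n}x\ge\frac{3a}4 .$$
Given $(g_i)$, the variable $|b^+-\theta|^2$ is distributed as $(x-\sum_ip_ig_i)^2+|p|^2\chi^2_{l-1}$. Hence, with probability at least $\mathbb P(E)/2\ge l^{-3M}$,
$$|b^+-\theta|^2\le(x-3a/4)^2+2el/M\le(x-a/2)^2 .$$

Call a stage successful if it reduces the distance to $\theta$ by at least $a/2$. A run of successful stages starts at most once from each interval $[ja/2,(j+1)a/2)$, $8\le j\le2\sqrt l/a$. In that interval $M\le1+26l/(ja^2)$, and these bounds sum to at most $C\sqrt l$. So with probability at least $\exp(-C\sqrt l\ln l)$, all stages are successful until the distance is below $4a$.

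We then use the first claim, at the cost of $\exp(Ca^2)$ samples. After any failure we restart. Making $\exp(C\sqrt l\ln l)$ attempts proves the claim. ∎

## 6 Minimization of the new mean square estimators

Write the minimized parameter as $\nabla\varphi(b)+u=b+d+u$. Let $a_i=\tilde\psi_i-f_i$ and $t_i(u)=a_i-u\cdot\xi_i$. By (3.2),
$$\widehat{\operatorname{msq2}}_n(b,\nabla\varphi(b)+u)=\frac{e^{2\beta_b}}{n^2}\sum_{i,j}\exp\big(W_i+W_j+t_i(u)-t_j(u)\big).$$
Thus $b^+=\nabla\varphi(b)+\hat u$, where $\hat u$ minimizes
$$\mathcal E(u)=\sum_{i<j}e^{W_i+W_j}\big(\cosh(t_i(u)-t_j(u))-1\big). \tag{6.1}$$
This is the pairwise representation from [1]. For $n\ge l+1$ the differences $\xi_i-\xi_j$ almost surely span $\mathbb R^l$, so $\hat u$ exists and is unique.

The next theorem shows that a stage approximates the map $b\mapsto\nabla\varphi(b)$, with an error bound which does not depend on $b$. The iteration of this map was considered in [11] as a way of finding $m$.

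**Theorem 16.** Let $n\ge l+1$.

1. If $l=1$ and $\psi=0$, then almost surely $b^+=\varphi'(x)$ for some $x\in[\min_iX_i,\max_iX_i]$.
2. For all $l$, $b$, and $\eta\in(0,1)$, with probability at least $1-\eta$,
$$|b^+-\nabla\varphi(b)|\le C\big(l\ln(2n)/\eta\big)^7 .$$

*Proof.* In the first case each term of (6.1) is strictly convex. It is least when the parameter equals the difference quotient $(\varphi(X_i)-\varphi(X_j))/(X_i-X_j)$. The minimum point of the sum lies between the extreme quotients, all of which belong to the interval $\varphi'([\min_iX_i,\max_iX_i])$.

For the second claim let $P=l\ln(2n)/\eta$, and relabel the sample so that $g_1>\dots>g_n$. Let $\Xi$ be the square matrix with rows $\xi_i-\xi_1$, $2\le i\le l+1$, in an orthonormal basis beginning with $v$. We first bound $\|\Xi^{-1}\|$.

The first column of $\Xi$ is $y=(g_i-g_1)_i$. The other columns are independent of each other and of $(g_i)$, with distribution $\mathcal N(0,\Sigma)$, where $\Sigma=I_l+\mathbf 1\mathbf 1^T$. Let $h_j$ be the distance of the $j$th column from the span of the others, so that $\|\Xi^{-1}\|^2\le\sum_jh_j^{-2}$. Since $\Sigma\succeq I_l$, we have $\mathbb P(h_j\le x)\le x$ for $j\ge2$.

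A unit normal to the last $l-1$ columns has the form $\Sigma^{-1/2}\omega/|\Sigma^{-1/2}\omega|$, where $\omega$ is uniform on the unit sphere and independent of $y$. Hence $h_1\ge|\omega\cdot\Sigma^{-1/2}y|$. Here $|\Sigma^{-1/2}y|\ge(g_1-g_2)/\sqrt{l+1}$, and $\mathbb P(|\omega_1|\le x)\le C\sqrt l\,x$.

Given $g_2$, the variable $g_1$ is standard normal conditioned to exceed $g_2$, and its density is at most $1+|g_2|$. Thus $\mathbb P(g_1-g_2\le x)\le Cx\sqrt{\ln(2n)}$. These bounds, Lemma 3, and a union bound show that with probability at least $1-\eta$,
$$\|\Xi^{-1}\|\le CP^2,\qquad\max_i|a_i|\le CP,\qquad\max_i|\xi_i|\le C\sqrt P .$$

On this event let $u_0$ solve $t_i(u_0)=t_1(u_0)$, $2\le i\le l+1$. Then $|u_0|\le CP^{7/2}$, and $|t_i(u_0)|\le CP^4$ for all $i\le n$. Only the pairs with $j>l+1$ contribute to $\mathcal E(u_0)$. Since $W_i=|d|g_i+a_i$,
$$\mathcal E(\hat u)\le\mathcal E(u_0)\le n^2\exp\big(|d|(g_1+g_{l+1})+CP^4\big).$$
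On the other hand, for $2\le i\le l+1$,
$$\mathcal E(\hat u)\ge\exp\big(|d|(g_1+g_{l+1})-CP\big)\big(\cosh(t_i(\hat u)-t_1(\hat u))-1\big).$$
The terms containing $|d|$ cancel, and we get $|t_i(\hat u)-t_1(\hat u)|\le CP^4$ for these $i$. Hence $|\Xi\hat u|\le C\sqrt l\,P^4$ and $|\hat u|\le CP^7$. ∎

**Theorem 17.** Let $Z(x)=\exp(-(x_1-\gamma)^2)$, $b_0=0$, $N\ge1$, and $\eta\in(0,1)$. Consider MSM of $\widehat{\operatorname{msq2}}$ with $n_i\ge l+1$ and $\ln(2n_i)\le Ni^2$. There is an absolute constant $C$ such that if $\gamma\ge C(lN/\eta)^7$, then with probability at least $1-\eta$,
$$|b_i-m|\ge2^i\gamma/3\qquad\text{for all }i .$$

*Proof.* We have $K=2$, $m=(2\gamma/3,0,\dots,0)$, and $(\nabla\varphi(b)-m)_1=-2(b-m)_1$. Let $y_i=|(b_i-m)_1|$. Apply Theorem 16 to the $i$th stage with $\eta/(2i^2)$ in place of $\eta$. With probability at least $1-\eta$, for all $i$,
$$y_i\ge2y_{i-1}-C(lN/\eta)^7i^{28}.$$
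Since $\sum_i2^{-i}i^{28}<\infty$, it follows that $2^{-i}y_i\ge2\gamma/3-C(lN/\eta)^7$. For $\gamma$ as in the statement this is at least $\gamma/3$. ∎

The growth condition covers the geometric and factorial sample sizes proposed in [1]. For the same integrand and such sizes, Theorem 8 shows that MSM of $\widehat{\operatorname{msq}}$ converges to $b^*$ in probability without projections.

**Remark 18.** The new estimator can also oscillate on a basic rare-event problem. Let $l=1$, $Z(x)=\Phi(2(x-\gamma))$, $\gamma\ge8$, and $b_0=0$. Then $\varphi'(x)\ge4(\gamma-x)$ for all $x$, and $0<\varphi'(x)\le2$ for $x\ge\gamma$. In particular, $m\in[4\gamma/5,\gamma]$.

By Theorem 16, as long as all $|\xi_i|\le\gamma/4$, the results alternate between $[0,2]$ and $[2\gamma,\infty)$. Throughout the first $N$ samples this happens with probability at least $1-2Ne^{-\gamma^2/32}$.

## 7 Conclusions and further ideas

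The asymptotic ranking of the three estimators does not predict their behaviour from a distant starting point. The well-known mean square estimator is the only one of them for which unconstrained MSM has polynomial cost throughout our class. The new estimator, which is the best one near a zero-variance parameter, may never get near the optimum. This supports using the well-known estimator in the early stages and the new one only at the end.

Our results concern Gaussian shifts and positive integrands, and the constant for the last stage in Theorem 8 grows rapidly with $K$. Theorem 13 does not cover cross-entropy schemes which change the integrand between stages, such as those in [14, 18], or which restrict the shift to a subspace.

The concavity in Lemma 5 is used only through Jensen's inequality, so the lemma may also be useful for indicators of convex sets with adaptively chosen levels. We do not know whether it has a counterpart for other exponential families or for the stopped Gaussian sequences of [1]. We also do not know whether the factor $\ln(2+r)$ in Theorem 8 is necessary.

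## References

1. T. Badowski. Adaptive importance sampling via minimization of estimators of cross-entropy, mean square, and inefficiency constant. arXiv:1505.06448, 2015.
2. J. Beh, J. Morio, and F. Simatos. Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. arXiv:2511.11351.
3. J. Beh, Y. Shadmi, and F. Simatos. Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. *Ann. Appl. Probab.* 35, 2025.
4. T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.
5. H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.
6. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
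7. J. C. C. Chan, P. W. Glynn, and D. P. Kroese. A comparison of cross-entropy and variance minimization strategies. *J. Appl. Probab.* 48A:183–194, 2011.
8. J. C. C. Chan and D. P. Kroese. Improved cross-entropy method for estimation. *Stat. Comput.* 22:1031–1040, 2012.
9. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28:1099–1135, 2018.
10. C. Fiedler and G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
11. P. Glasserman, P. Heidelberger, and P. Shahabuddin. Asymptotically optimal importance sampling and stratification for pricing path-dependent options. *Math. Finance* 9:117–152, 1999.
12. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14:502–525, 1982.
13. B. Jourdain and J. Lelong. Robust adaptive importance sampling for normal random vectors. *Ann. Appl. Probab.* 19:1687–1718, 2009.
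14. I. Papaioannou, S. Geyer, and D. Straub. Improved cross entropy-based importance sampling with a flexible mixture model. *Reliab. Eng. Syst. Saf.* 191:106564, 2019.
15. G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11:2241–2259, 2010.
16. R. Y. Rubinstein. Optimization of computer simulation models with rare events. *European J. Oper. Res.* 99:89–112, 1997.
17. R. Y. Rubinstein and P. W. Glynn. How to deal with the curse of dimensionality of likelihood ratios in Monte Carlo simulation. *Stoch. Models* 25:547–568, 2009.
18. R. Y. Rubinstein and D. P. Kroese. *The Cross-Entropy Method*. Springer, 2004.
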